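# Finite Sequential Convexification of a Bilinear Set with Freely Chosen Vectors Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

A lifted bilinear set is the intersection of a polytope in the variables $(x,y,W)$ with the equations $W=xy^\top$. Sequential convexification imposes one equation $u^\top Wv=(u^\top x)(v^\top y)$ at a time and takes the convex hull. It is known to reach the convex hull of the bilinear set in the limit. We prove that, when $u$ and $v$ may be chosen freely at each step, no algorithm can decide whether finitely many steps suffice. When they do suffice, the number of steps needed has no computable bound. Both statements hold in a fixed dimension, for bilinear sets that consist of a single point and whose descriptions differ in one linear inequality.

The obstruction survives much stronger cuts. For each fixed $k$, on a family with $O(k)$ variables in $x$ and $y$, both statements remain true when every round applies all convexifications with respect to $k$ linear forms or aggregated equations, together with projected reformulation-linearization and sum-of-squares relaxations of level $k$. They also hold for the cyclic procedure that convexifies one variable at a time together with all of its products. For fixed bases and one product per step, we show that termination can fail for every choice of bases, but we leave its decidability open.

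**Keywords:** Bilinear programming, Sequential convexification, Disjunctive programming, Cutting plane rank, Undecidability

## 1 Introduction

The subject of this paper is the bounded bilinear set

$$\left\{(x,y)\in\mathbb R^n\times\mathbb R^m \;\middle|\; f_\iota^\top x+g_\iota^\top y+x^\top A_\iota y+b_\iota\le 0,\ \iota\in[p],\ \ \underline x\le x\le\overline x,\ \underline y\le y\le\overline y\right\} \tag{1}$$

with rational data. Replacing $xy^\top$ by a matrix variable $W$ turns the constraints into a polyhedron $\mathcal K$, which we assume to be bounded. Set (1) is then a projection of

$$\mathcal F:=\{(x,y,W)\in\mathcal K\mid W=xy^\top\}. \tag{2}$$

We ask when $\operatorname{conv}(\mathcal F)$ can be obtained from $\mathcal K$ by finitely many convexification steps, each of which enforces a small part of $W=xy^\top$.

For several neighboring classes of sets, the answer is "always". A facial disjunctive set is convexified in one pass over its disjunctions (Balas, 1998). This fact underlies lift-and-project methods for mixed-binary linear and convex programs (Balas et al., 1993; Stubbs and Mehrotra, 1999), and Balas et al. (1989) examine how far it extends to reverse convex constraints. For a quadratically constrained set lifted with the full symmetric matrix of products, Saxena et al. (2010, Theorem 2) show that one step per variable suffices. Tawarmalani (2024) gives a finite relaxation hierarchy for disjoint bilinear programs.

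With general integer variables, finiteness can fail (Cook et al., 1990), although convergence in the limit persists (Owen and Mehrotra, 2001). In that setting, the inequalities of finite split rank have geometric characterizations (Basu et al., 2012; Del Pia, 2012). For nonlinear sets, convergence of iterated closures in the limit is established by Kojima and Tunçel (2000), Bienstock et al. (2020), and Qiu and Davarnia (2026). The hierarchy of Lasserre (2001) converges finitely on generic instances under an archimedean assumption (Nie, 2014), and recognizing its finite convergence is NP-hard (Vargas, 2026).

The lifting (2) contains no squares, so the theorem of Saxena et al. (2010) does not apply to it. Fampa and Lee (2021) derive disjunctive cuts for (2) from equations $u^\top Wv=(u^\top x)(v^\top y)$, with $u$ and $v$ chosen adaptively. Rahimian and Mehrotra (2020) use such cuts to reach $\epsilon$-optimality. The work closest to ours is Rahimian and Mehrotra (2021). They prove that cycling through a pair of orthonormal bases approaches the convex hull in the limit, and they contrast this with the finite procedure of Saxena et al. (2010). Their analysis leaves open whether better vectors would make the procedure finite and, if not always, for which sets.

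We show that the first question has a negative answer and that the second has no algorithmic answer.

1. It is undecidable whether some finite sequence of vector pairs convexifies a given bilinear set. If one does, its shortest length is not bounded by any computable function of the data. This holds with $n$ and $m$ fixed and $\mathcal F=\{0\}$ (Theorem 2).
2. The same holds for every operator whose strength lies between the closure over all pairs $(u,v)$ and a much stronger closure $\mathcal R_k$, for any fixed $k$ (Corollary 1). The latter includes spatial branching on $k$ linear forms, hulls of $k$ aggregated constraints, and projected reformulation-linearization and sum-of-squares relaxations of level $k$.

Both results follow from Theorem 1, which encodes an arbitrary orbit of nonsingular integer matrices in a bilinear set. The number of steps needed to convexify that set equals, up to a factor $O(k)$ and an additive constant, the time the orbit needs to reach a target.

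Several ingredients come from elsewhere. The undecidable problem is due to Mihailova (1958). Our constraints resemble the conditions for a quadratic barrier certificate (Prajna and Jadbabaie, 2004). The lower bound follows a nested family of surviving sets, in the spirit of Chvátal et al. (1989). It hides a violated constraint on a long cycle, much as the locality arguments of Arora et al. (2006) do.

Section 2 recalls the procedure of Rahimian and Mehrotra (2021) and defines the stronger closure. Section 3 gives the encoding and bounds the number of steps from both sides. Section 4 derives the undecidability results, and Section 5 discusses their scope.

**Notation and Definitions:** We write $z=(x,y,W)$, and call $E(z):=W-xy^\top$ the *residual* of $z$. We set $\mathcal S:=\{z\mid E(z)=0\}$, so that $\mathcal F=\mathcal K\cap\mathcal S$. Orthogonality of matrices refers to the Frobenius inner product $A\bullet W$. For subspaces $\mathcal U\subseteq\mathbb R^n$ and $\mathcal V\subseteq\mathbb R^m$, $\mathcal U\otimes\mathcal V$ is the span of the matrices $uv^\top$ with $u\in\mathcal U$ and $v\in\mathcal V$. Closure is denoted by $\operatorname{cl}$, and $[d]:=\{1,\dots,d\}$. An operator on sets is *monotone* if it preserves inclusion, and a superscript $t$ on an operator denotes $t$-fold composition.

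## 2 Convexification Operators

### 2.1 The Procedure of Rahimian and Mehrotra (2021)

For a subspace $\mathcal A\subseteq\mathbb R^{n\times m}$ and a convex set $C$, let

$$\mathcal S_{\mathcal A}:=\{z\mid E(z)\in\mathcal A^\perp\},\qquad \mathcal C_{\mathcal A}(C):=\operatorname{conv}(C\cap\mathcal S_{\mathcal A}). \tag{3}$$

When $\mathcal A$ is spanned by $uv^\top$, we obtain the *single-vector step*

$$\mathcal C_{u,v}(C):=\operatorname{conv}\{z\in C\mid u^\top Wv=(u^\top x)(v^\top y)\}. \tag{4}$$

When $\mathcal A$ consists of all matrices supported on column $j$, we call $\mathcal C_{\mathcal A}$ the *variable step* for $y_j$. It enforces every product that contains $y_j$.

Rahimian and Mehrotra (2021) fix orthonormal bases of $\mathbb R^n$ and $\mathbb R^m$. One pass of the exact form of their procedure applies (4) to all $nm$ pairs of basis vectors. The disjunctive form replaces (4) by the hull of a $(q\times q)$-way disjunction, which contains (4) for every $q$. A lower bound on the number of exact steps therefore applies to both forms.

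### 2.2 A Stronger Closure

Fix an integer $k\ge1$. We say that $\mathcal A$ has *order at most $k$* if

$$\mathcal A=\mathcal U\otimes\mathbb R^m+\mathbb R^n\otimes\mathcal V+\mathcal B,\qquad \dim\mathcal U+\dim\mathcal V+\dim\mathcal B\le k, \tag{5}$$

for subspaces $\mathcal U\subseteq\mathbb R^n$, $\mathcal V\subseteq\mathbb R^m$, and $\mathcal B\subseteq\mathbb R^{n\times m}$. Single-vector steps and variable steps have order at most one.

Let $\mathcal L_k(C)$ be the set of means of finitely supported probability measures $\mu$ on $\mathcal S$ that satisfy

$$\int g^2h_1\cdots h_k\,d\mu\ge0 \tag{6}$$

for all polynomials $g$ in $z$ of degree at most $k$ and all affine functions $h_1,\dots,h_k$ that are nonnegative on $C$. Constant factors are allowed, and the support of $\mu$ need not lie in $C$. Define

$$\mathcal R_k(C):=\mathcal L_k(C)\ \cap\bigcap_{\mathcal A\text{ of order at most }k}\mathcal C_{\mathcal A}(C). \tag{7}$$

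All these operators are monotone and produce convex sets. Moreover, $\operatorname{conv}(C\cap\mathcal S)\subseteq\mathcal R_k(C)\subseteq C$.

**Remark 1.** Suppose a disjunction holds at $(x,y,xy^\top)$ for every $(x,y)$ in the projection of $C$, and involves $W$ only through the forms $A\bullet W$ with $A\in\mathcal A$. Then it holds on $C\cap\mathcal S_{\mathcal A}$. Hence $\mathcal R_k(C)$ satisfies the disjunctive cuts of Section 2.1. It also satisfies the cuts obtained by arbitrarily fine branching on $k$ linear forms in $x$ or in $y$, with McCormick inequalities for their products.

The summand $\mathcal B$ in (5) covers the hull in $(x,y)$-space of any $k$ aggregated constraints, studied for $k=1$ by Santana and Dey (2020). Finally, the moments of a measure satisfying (6) are feasible for every reformulation-linearization (Sherali and Alameddine, 1992) or sum-of-squares relaxation built from the products in (6). Thus $\mathcal L_k(C)$ lies in the projection of each such relaxation. □

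## 3 Encoding an Orbit in a Bilinear Set

Throughout this section, $G_1,\dots,G_r$ are nonsingular integer $d\times d$ matrices, $G_1$ is the identity, and $w_0,w\in\mathbb Z^d$. Let

$$O_0:=\{w_0\},\qquad O_{t+1}:=\bigcup_{\rho\in[r]}G_\rho O_t,\qquad \ell(w):=\inf\{t\mid w\in O_t\}.$$

The sets $O_t$ are finite and increasing, and $\ell(w)=\infty$ if $w$ is never reached. We fix $k\ge 1$ and put $N:=6k+1$.

### 3.1 Construction

Let $\mathcal Q$ be the space of polynomials of degree at most two in $\xi\in\mathbb R^d$, with their coefficients as coordinates. Each $a\in\mathcal Q$ has a unique representation $a(\xi)=(1,\xi^\top)M(1,\xi^\top)^\top$ with $M$ symmetric. Let $\mathcal Z\subseteq\mathcal Q$ be defined by $M_{ii}>d\,|M_{ij}|$ for all $i\ne j$.

The set $\mathcal Z$ is an open convex cone described by finitely many rational inequalities. By diagonal dominance, its members are positive everywhere. It contains $\zeta(\xi):=1+\|\xi\|_2^2$.

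**Construction 1 (a strict system).** Form a directed graph with a root $o$ and, for each $(\sigma,\rho)\in[2]\times[r]$, a directed cycle through $o$ with $2N$ *inner* nodes. The cycles share only the root. The tail and head of an arc $e$ are denoted by $e^-$ and $e^+$.

The vector $x$ has one block per node. An inner node $i$ carries a polynomial $x_i\in\mathcal Q$, and the root carries a pair $x_o=(a_1,a_2)\in\mathcal Q^2$. For an arc $e$ on cycle $(\sigma,\rho)$, define the linear maps

$$T_e(x):=\begin{cases}a_\sigma& \text{if } e^-=o,\\ x_{e^-}&\text{otherwise,}\end{cases}\qquad H_e(x):=\begin{cases}a_\sigma\circ G_\rho& \text{if } e^+=o,\\ x_{e^+}&\text{otherwise.}\end{cases}$$

The vector $y$ has two coordinates $y_e=(y_e^-,y_e^+)$ per arc. The system is

$$y_e^+H_e(x)-y_e^-T_e(x)\in\mathcal Z\quad\text{for every arc }e, \tag{8}$$

$$y>0,\qquad a_1(w_0)>0,\qquad a_2(w_0)>0,\qquad a_1(w)+a_2(w)<0. \tag{9}$$

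Let $W_e=(W_e^-,W_e^+)$ be the two columns of $W$ that belong to $y_e$. Let $D$ be the set of all $z$ that satisfy (9) and the linearization of (8), namely

$$H_e(W_e^+)-T_e(W_e^-)\in\mathcal Z\quad\text{for every arc }e. \tag{10}$$

Thus $D=\{z\mid h(z)>0,\ h\in\mathcal H\}$ for a finite list $\mathcal H$ of rational linear forms. Each form depends only on $x$, only on $y$, or only on $W$.

**Construction 2 (a polytope).** Add variables $\alpha_1,\alpha_2$ to $x$ and $\beta_1,\beta_2$ to $y$, and enlarge $W$ accordingly. Write $\hat z$ for the enlarged point and $z$ for its original coordinates. Let $\omega_i$ be the entry that represents $\alpha_i\beta_i$. Define $\mathcal K_w$ by

$$\alpha_1=\beta_1,\qquad \alpha_2=\beta_2=\omega_1,\qquad \|\hat z\|_\infty\le\alpha_1\le1,\qquad h(z)\ge\omega_2\quad(h\in\mathcal H), \tag{11}$$

where $\|\hat z\|_\infty$ is the largest absolute value of a coordinate. Let $\mathcal F_w$ be the corresponding set (2).

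The polytope $\mathcal K_w$ is the linearization of a set of the form (1), and $w$ occurs in only one of its inequalities. For fixed $d$ and $r$, both $n$ and $m$ grow linearly in $k$.

**Theorem 1.** *Let $\mathcal K_w$ and $\mathcal F_w$ be as in Construction 2.*

*(i) We have $\mathcal F_w=\{0\}$.*

*(ii) If $\ell(w)<\infty$, then a sequence of at most $(48k+12)\ell(w)+2$ single-vector steps turns $\mathcal K_w$ into $\{0\}$. In each step, $u$ is integral and $v$ is a coordinate vector.*

*(iii) For every integer $t$ with $0\le t<\ell(w)$, the set $\mathcal R_k^t(\mathcal K_w)$ contains a point with $\alpha_1>0$.*

The idea is that convexification can carry the inequality $a_\sigma(\xi)>0$ around a cycle, where it becomes $a_\sigma(G_\rho\xi)>0$. A contradiction appears when $w$ is reached. Part (iii) says that no combination of the operations in $\mathcal R_k$ finds a shortcut.

### 3.2 Number of Steps: Upper Bound

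*Proof of Theorem 1(i).* The origin is feasible. Every feasible point has $\omega_2=\alpha_1^4$, and every nonzero one has $\alpha_1>0$. A nonzero feasible point therefore solves (8)–(9).

Composing (8) along cycle $(\sigma,1)$, for which $G_1$ is the identity, gives $a_\sigma\in\lambda a_\sigma+\mathcal Z$ for some $\lambda>0$. Hence $(1-\lambda)a_\sigma$ is positive everywhere. Since $a_\sigma(w_0)>0$, we get $a_\sigma(w)>0$. This holds for $\sigma=1,2$, which contradicts (9). □

*Proof of Theorem 1(ii).* First convexify with respect to $\omega_1=\alpha_1\beta_1$, and then with respect to $\omega_2=\alpha_2\beta_2$. By (11), the convex inequalities $\omega_1\ge\alpha_1^2$ and $\omega_2\ge\omega_1^2$ hold afterwards. From then on, every nonzero point of the relaxation has $\omega_2>0$, and hence $z\in D$.

Call a linear form *positive* on a set if it is positive at every nonzero point of that set. This property passes to subsets and to convex hulls. Suppose that $T_e(x)(\xi)$ is positive on the current relaxation, for an arc $e$ and a point $\xi\in\mathbb Z^d$. We apply two single-vector steps.

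- Convexify with respect to $T_e(W_e^-)(\xi)=T_e(x)(\xi)\,y_e^-$. Since $y_e^-$ is positive, $T_e(W_e^-)(\xi)$ becomes positive. By (10), so does $H_e(W_e^+)(\xi)$.
- Convexify with respect to $H_e(W_e^+)(\xi)=H_e(x)(\xi)\,y_e^+$. Since $y_e^+$ is positive, $H_e(x)(\xi)$ becomes positive.

A cycle has $2N+1$ arcs. So if $a_\sigma(\xi)$ is positive, then $2(2N+1)$ steps make $a_\sigma(G_\rho\xi)$ positive. Starting from $w_0$, we make both $a_1(w)$ and $a_2(w)$ positive in $4(2N+1)\ell(w)=(48k+12)\ell(w)$ steps. By (9), no nonzero point remains. □

### 3.3 Number of Steps: Lower Bound

We construct open sets $D_0\supseteq D_1\supseteq\cdots$ in the space of Construction 1, such that $D_{t+1}$ survives one round applied to $D_t$. The variables of Construction 2 return only in the proof of Theorem 1(iii).

Define the open convex cones

$$X_t:=\{a\in\mathcal Q\mid a>0\text{ on }O_t\},\qquad X_t^o:=\{(a_1,a_2)\in X_t\times X_t\mid a_1(w)+a_2(w)<0\}.$$

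A block of $x$ has *level $t$* if it lies in $X_t$ (for an inner node) or in $X_t^o$ (for the root). Let $\mathcal X_t$ be the set of all $x$ whose blocks have level $t$.

If $w\notin O_t$, then the polynomial $\|\xi-w\|_2^2-\frac12$ lies in $X_t$, by integrality, and is negative at $w$. Taking a large multiple of it gives the following fact:

$$\text{if } w\notin O_t,\text{ then each } a\in X_t \text{ can serve as either component of a pair in } X_t^o. \tag{12}$$

For every arc $e$, let

$$\Gamma_{t,e}:=\operatorname{conv}\{x\,y_e^\top\mid x\in\mathcal X_t,\ y_e>0,\ \text{(8) holds at }e\},$$

and let

$$D_t:=\{z\mid x\in\mathcal X_t,\ y>0,\ W_e\in\Gamma_{t,e}\text{ for every arc }e\}. \tag{13}$$

Given positive numbers $s_i$ for the nodes and $\tau_e$ for the arcs, the associated *scaling* is the linear map

$$x_i\mapsto s_ix_i,\qquad y_e^\pm\mapsto \frac{\tau_e}{s_{e^\pm}}\,y_e^\pm, \tag{14}$$

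with the rows and columns of $W$ multiplied by the same factors. It multiplies the left-hand side of (8) by $\tau_e$.

**Lemma 1.** *The set $D_t$ is open, convex, and invariant under scalings. It is nonempty if $w\notin O_t$. Moreover, $D_0\subseteq D$.*

*Proof.* Convexity, invariance, and the last inclusion follow from the definitions.

The pairs $(x,y_e)$ that define $\Gamma_{t,e}$ form an open set. For coordinate vectors $u,v$ and small $\eta>0$, the average of $(x+\eta u)(y_e\pm\eta v)^\top$ and $(x-\eta u)(y_e\mp\eta v)^\top$ is $xy_e^\top\pm\eta^2uv^\top$. Thus every generator of $\Gamma_{t,e}$ is an interior point of it, and $\Gamma_{t,e}$ is open.

If $w\notin O_t$, then by (12) there is an $x\in\mathcal X_t$ with $H_e(x)=\zeta$. When $e^+=o$, we use $a_\sigma=\zeta\circ G_\rho^{-1}$ for this purpose. Then (8) holds at $e$ with $y_e^+=1$ and $y_e^-$ small. Hence every factor of the product (13) is nonempty. □

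Next we provide $N$ disjoint places at which the cycles can be broken. For $c\in[N]$, *gate $c$* consists of two sets:

- the set $I_c$ of the inner nodes in positions $2c-1$ and $2c$ on all cycles;
- the set $J_c$ of the variables $y_e^\pm$ whose opposite endpoint $e^\mp$ lies in $I_c$.

The sets $I_c$ are pairwise disjoint, and so are the sets $J_c$. An arc is *inside* gate $c$ if both of its endpoints lie in $I_c$. The *block* of gate $c$ consists of the matrix entries whose row belongs to a node of $I_c$ and whose column belongs to $J_c$. The gate is *visible* to $\mathcal A$ if some nonzero matrix of $\mathcal A$ is supported on this block.

**Lemma 2.** *At most $k$ gates are visible to a subspace of order at most $k$.*

*Proof.* Let $\mathcal A$ be as in (5), and put $b:=\dim\mathcal B$ and $\mathcal A':=\mathcal U\otimes\mathbb R^m+\mathbb R^n\otimes\mathcal V$. Every matrix of $\mathcal A'$ has rank at most $k-b$.

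Suppose that $A_1,\dots,A_{k+1}\in\mathcal A$ are nonzero and supported on the blocks of distinct gates. The vectors $\lambda$ with $\sum_i\lambda_iA_i\in\mathcal A'$ form a subspace of dimension at least $k+1-b$. One of them therefore has at least $k+1-b$ nonzero coordinates. The blocks have disjoint rows and disjoint columns, so the corresponding matrix has rank at least $k+1-b$. This is a contradiction. □

A *$(t,c)$-solution* is a pair $(x,y)$ with $x\in\mathcal X_t$ and $y>0$ that satisfies (8) at every arc not inside gate $c$. Scalings preserve this property. The *trace* of such a pair is the point $(\bar x,\bar y,\bar x\bar y^\top)$, where $(\bar x,\bar y)$ arises by setting the variables of $I_c$ and $J_c$ to zero. Let $Y_{t,c}\subseteq\mathcal S$ be the set of all these traces.

The following lemma shows that a convexification step cannot detect a violation at an invisible gate.

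**Lemma 3.** *If gate $c$ is not visible to $\mathcal A$, then $Y_{t,c}\subseteq\operatorname{cl}(D_t\cap\mathcal S_{\mathcal A})$. In particular, taking $\mathcal A=\{0\}$, we have $Y_{t,c}\subseteq\operatorname{cl}D_t$ for every $c$.*

*Proof.* Let $(x,y)$ be a $(t,c)$-solution. For an arc $e$ inside the gate, let $x^e$ arise from $x$ by replacing the polynomial at $e^+$ with a multiple of $\zeta$ so large that $(x^e,y_e)$ satisfies (8) at $e$. Put $W^0_e:=x^ey_e^\top$ for these arcs, and $W_e^0:=xy_e^\top$ for all others. Then $z^0:=(x,y,W^0)\in D_t$, and its residual $E^0$ is supported on the block of the gate.

Restriction to this block maps $\mathcal A^\perp$ onto the space of all matrices on the block. Otherwise, a nonzero matrix supported on the block would be orthogonal to $\mathcal A^\perp$, and so would lie in $\mathcal A$. Hence there is a matrix $E^1$ that vanishes on the block and satisfies $E^0+E^1\in\mathcal A^\perp$.

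For $0<\delta<1$, let $\Phi_\delta$ be the scaling with $s_i=\delta$ on $I_c$, $s_i=1$ elsewhere, and $\tau_e=s_{e^-}s_{e^+}$. It multiplies the variables of $I_c$ and $J_c$ by $\delta$, and fixes the other coordinates of $x$ and $y$. Define

$$z^\delta:=\Phi_\delta(z^0)+(0,0,\delta^2E^1).$$

The residual of $z^\delta$ is $\delta^2(E^0+E^1)$, so $z^\delta\in\mathcal S_{\mathcal A}$.

Outside the block, $\Phi_\delta^{-1}$ multiplies each matrix entry by at most $1/\delta$. Therefore $\Phi_\delta^{-1}(z^\delta)=z^0+O(\delta)$. By Lemma 1, $z^\delta\in D_t$ for small $\delta$. Finally, $z^\delta$ tends to the trace of $(x,y)$ as $\delta\to0$. □

We now show that there are enough traces to generate $D_{t+1}$.

**Lemma 4.** *Let $w\notin O_{t+1}$ and $c\in[N]$. Each of the following partial assignments extends to a $(t,c)$-solution:*

*(a) a block of level $t+1$ at one node;*

*(b) blocks of level $t+1$ at both ends of an arc $e$ not inside gate $c$, together with a vector $y_e>0$ for which (8) holds at $e$.*

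*Proof.* Deleting the arcs inside the gate leaves a tree. We extend the assignment along this tree, one arc $f$ at a time, using two moves.

- *Forward move.* If the tail of $f$ is assigned, choose the head so that $H_f(x)=\zeta$, and take $y_f^+=1$ and $y_f^-$ small.
- *Backward move.* If the head of $f$ is assigned, choose the tail so that $T_f(x)=H_f(x)-\eta\zeta$ with $\eta>0$ small, and take $y_f^\pm=1$.

Both moves make (8) hold at $f$. A forward move creates a polynomial that is positive everywhere. A backward move creates a polynomial in $X_s$ whenever $H_f(x)\in X_s$. A move that enters the root determines one component $a_\sigma$, and we choose the other by (12), applied at level $t+1$.

If the root is unassigned, first follow the path to it. All blocks created on this path have level $t+1$. So the root block has level $t+1$ in every case.

Since $G_\rho O_t\subseteq O_{t+1}$, all the polynomials $a_\sigma\circ G_\rho$ then lie in $X_t$. The remaining moves therefore create blocks of level $t$. □

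**Lemma 5.** *Let $w\notin O_{t+1}$, and let $\Lambda\subseteq[N]$ contain at least four gates. Then*

$$D_{t+1}\subseteq P:=\operatorname{cl}\operatorname{conv}\Big(\bigcup_{c\in\Lambda}Y_{t,c}\Big).$$

*Proof.* Let $x\in\mathcal X_{t+1}$, let $e$ be an arc, and let $y_e>0$. Write $\tilde y$ for $y_e$ padded with zeros. For a set $V$ of nodes, write $x^V$ for $x$ with the blocks outside $V$ set to zero. We claim that

$$(x^V,\ \tilde y,\ x^V\tilde y^\top)\in P \tag{15}$$

in two cases: when $V=\{j\}$ for a node $j\notin\{e^-,e^+\}$, and when $V=\{e^-,e^+\}$ and (8) holds at $e$.

Choose $c\in\Lambda$ such that $I_c$ avoids the at most three nodes of $V\cup\{e^-,e^+\}$. Taking traces at gate $c$ then changes neither the blocks in $V$ nor $y_e$.

*Case 1: $V=\{j\}$.* By Lemma 4(a), extend $x_j$ to a $(t,c)$-solution $(x',y')$. Apply the scaling with

$$s_j=1,\qquad s_{e^\pm}=\eta\,{y'}_e^{\pm}/y_e^\pm,\qquad \tau_e=\eta,$$

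and with $s_i=\eta$ and $\tau_f=\eta^2$ for all other nodes and arcs. After scaling, the two variables of arc $e$ equal $y_e$, and block $j$ equals $x_j$. All other variables are $O(\eta)$. As $\eta\to0$, the traces converge to the point in (15).

*Case 2: $V=\{e^-,e^+\}$.* Extend by Lemma 4(b). Apply the scaling with $s_i=1$ on $V$ and $\tau_e=1$, and with $s_i=\eta$ and $\tau_f=\eta^2$ elsewhere. Again the traces converge to the point in (15). This proves the claim.

The set $P$ is closed, convex, and invariant under $(x,y,W)\mapsto(\lambda x,\lambda' y,\lambda\lambda' W)$ for $\lambda,\lambda'>0$. It follows that $0\in P$. It also follows that, with each of its points $(x,y,W)$, the set $P$ contains the rays spanned by $(x,0,0)$ and $(0,y,0)$. It contains the ray spanned by $(0,0,W)$ as well, since for $\kappa>0$,

$$\frac{\kappa}{\lambda^2}(\lambda x,\lambda y,\lambda^2W)\to(0,0,\kappa W)\quad\text{as }\lambda\to\infty.$$

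By convexity, $P$ contains all finite sums of points on such rays.

Apply this to the points (15). Case 1 yields $(x,0,0)$ for all $x\in\mathcal X_{t+1}$, and $(0,y,0)$ for all $y>0$. The two cases together yield $(0,0,x\tilde y^\top)$ for each generator $xy_e^\top$ of $\Gamma_{t+1,e}$. By (13), every point of $D_{t+1}$ is a nonnegative combination of these points. □

**Proposition 1.** *Let $w\notin O_{t+1}$. For every compact set $B\subseteq D_{t+1}$, there is a compact convex set $B'\subseteq D_t$ with $B\subseteq\mathcal R_k(B')$.*

*Proof.* Choose a polytope $\Pi\subseteq D_{t+1}$ that contains $B$ in its interior. Choose compact convex sets $B_1\subseteq B_2\subseteq\cdots\subseteq D_t$ such that every compact subset of $D_t$ lies in one of them. We show that $B'=B_\nu$ works for all large $\nu$.

*Step 1: the operators $\mathcal C_{\mathcal A}$.* Let $\mathcal A$ have order at most $k$. By Lemma 2, at least $N-k\ge4$ gates are not visible to $\mathcal A$. Lemmas 3 and 5 give $D_{t+1}\subseteq\operatorname{cl}\operatorname{conv}(D_t\cap\mathcal S_{\mathcal A})$. The closure can be dropped, because $D_{t+1}$ is open and a convex set has the same interior as its closure. Hence $\Pi$ lies in the convex hull of finitely many points $z^i\in D_t\cap\mathcal S_{\mathcal A}$.

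For another subspace $\mathcal A'$, keep the $x$ and $y$ parts of each $z^i$, and replace its residual by its orthogonal projection onto $\mathcal A'^\perp$. This gives points of $\mathcal S_{\mathcal A'}$. If the projector onto $\mathcal A'^\perp$ is close enough to the projector onto $\mathcal A^\perp$, then these points stay in a fixed compact subset of $D_t$, and their convex hull still contains $B$. So one index $\nu$ serves a whole neighborhood of $\mathcal A$.

The projectors that arise from subspaces of order at most $k$ form a compact set. Indeed, in (5) we may assume $\mathcal B\subseteq\mathcal U^\perp\otimes\mathcal V^\perp$. For given dimensions, such triples form a closed subset of a product of Grassmannians. The projector onto $\mathcal A^\perp$ is the projector onto $\mathcal U^\perp\otimes\mathcal V^\perp$ minus the projector onto $\mathcal B$, which depends continuously on the triple.

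A finite subcover now gives one $\nu$ such that $B\subseteq\mathcal C_{\mathcal A}(B_\nu)$ for all $\mathcal A$ of order at most $k$.

*Step 2: the operator $\mathcal L_k$.* Let $Y:=\bigcup_{c\in[N]}Y_{t,c}$. The $(t,c)$-solutions form an open set, which is nonempty by Lemma 4. Hence a polynomial in $(x,y)$ that vanishes on $Y_{t,c}$ vanishes whenever the variables of gate $c$ are zero. Each of its monomials must then contain a variable of gate $c$.

The gates are disjoint, so no nonzero polynomial in $(x,y)$ of degree at most $6k=N-1$ vanishes on $Y$. These polynomials form a finite-dimensional space, so the same is true for some finite subset $Y^0\subseteq Y$.

By Lemma 5 and openness, $D_{t+1}\subseteq\operatorname{conv}(Y)$. Let $z$ be a vertex of $\Pi$. Since $D_{t+1}$ is open, $z$ is a proper convex combination of the centroid of $Y^0$ and a point of $D_{t+1}$. Thus $z$ is the mean of a probability measure $\mu$ whose support is finite, lies in $Y$, and contains $Y^0$.

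We claim that $\mu$ satisfies (6) for $C=B_\nu$ when $\nu$ is large. Otherwise, for infinitely many $\nu$ there are $g,h_1,\dots,h_k$ that violate (6). Substitute $W=xy^\top$ in $g$, normalize the coefficient vectors of $g$ and of each $h_i$, and pass to a convergent subsequence. In the limit we obtain:

- a nonzero polynomial $g$ in $(x,y)$ of degree at most $2k$;
- nonzero affine functions $h_1,\dots,h_k$ that are nonnegative on $D_t$;
- the inequality $\int g^2h_1\cdots h_k\,d\mu\le0$.

By Lemma 3, the integrand is nonnegative on $Y$, so it vanishes on $Y^0$. However, each $h_i(x,y,xy^\top)$ is a nonzero polynomial of degree at most two. The integrand is therefore a nonzero polynomial of degree at most $6k$, which contradicts the choice of $Y^0$.

Hence, for large $\nu$, the convex set $\mathcal L_k(B_\nu)$ contains all vertices of $\Pi$, and so it contains $B$. □

*Proof of Theorem 1(iii).* Let $t<\ell(w)$. By Lemma 1, $D_t$ contains a point. Starting from this point and applying Proposition 1 $t$ times, we obtain a compact convex set $B\subseteq D_0\subseteq D$ with $\mathcal R_k^t(B)\ne\emptyset$.

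For $0<\epsilon<1$, put $\alpha=\beta=(\epsilon,\epsilon^2)^\top$ and $\lambda=\epsilon^{3/2}$. Define an affine map into the space of Construction 2 by

$$\Psi(x,y,W):=\left(\begin{pmatrix}\alpha\\ \lambda x\end{pmatrix},\ \begin{pmatrix}\beta\\ \lambda y\end{pmatrix},\ \begin{pmatrix}\alpha\beta^\top&\lambda\alpha y^\top\\ \lambda x\beta^\top&\lambda^2W\end{pmatrix}\right).$$

By compactness, there is a $\gamma>0$ such that $h\ge\gamma$ on $B$ for all $h\in\mathcal H$. Each $h$ depends on only one of $x$, $y$, and $W$, so its value on $\Psi(B)$ is at least $\gamma\epsilon^3$. On $\Psi(B)$ we also have $\omega_2=\epsilon^4$, and every coordinate other than $\alpha_1=\beta_1=\epsilon$ is $O(\epsilon^{3/2})$. Thus $\Psi(B)\subseteq\mathcal K_w$ for small $\epsilon$.

We next check that

$$\Psi(\mathcal R_k(C))\subseteq\mathcal R_k(\Psi(C))\quad\text{for every convex set }C. \tag{16}$$

The residual of $\Psi(z)$ equals $\lambda^2E(z)$ in the lower right block and is zero elsewhere. Let $\hat{\mathcal A}$ have order at most $k$ in the enlarged space. The lower right blocks of its matrices form a subspace $\mathcal A$ of order at most $k$, and $\Psi$ maps $\mathcal S_{\mathcal A}$ into $\mathcal S_{\hat{\mathcal A}}$. This gives $\Psi(\mathcal C_{\mathcal A}(C))\subseteq\mathcal C_{\hat{\mathcal A}}(\Psi(C))$.

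Moreover, $\Psi$ preserves zero residuals, and composition with $\Psi$ does not increase degrees. So if a measure satisfies (6) for $C$, its image satisfies (6) for $\Psi(C)$. This proves (16).

By (16) and monotonicity, $\mathcal R_k^t(\mathcal K_w)$ contains the nonempty set $\Psi(\mathcal R_k^t(B))$, on which $\alpha_1=\epsilon>0$. □

## 4 Undecidability of Finite Convexification

We combine Theorem 1 with a classical result from group theory.

**Theorem 2.** *Fix $k\ge1$. There are dimensions $n,m=O(k)$ and a computable family of rational polytopes $\mathcal K_w$, $w\in\mathbb Z^{16}$, whose descriptions differ in one inequality and which all have $\mathcal F_w=\{0\}$. On this family, the following statements are equivalent.*

*(a) Some finite sequence of single-vector steps turns $\mathcal K_w$ into $\operatorname{conv}(\mathcal F_w)$.*

*(b) Applying the variable steps for $y_1,\dots,y_m$ in cyclic order reaches $\operatorname{conv}(\mathcal F_w)$ after finitely many passes.*

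*(c) We have $\mathcal R_k^t(\mathcal K_w)=\operatorname{conv}(\mathcal F_w)$ for some finite $t$.*

*No algorithm decides, given $w$, whether these statements hold. Moreover, no computable function of $w$ bounds the least number of steps, passes, or rounds on all instances for which they hold.*

The source of undecidability is the following lemma. Mihailova proves it for a subgroup of the direct product of two free groups of rank two; see also Lyndon and Schupp (1977, Chapter IV). That product embeds in $SL_4(\mathbb Z)$ by block diagonal matrices.

**Lemma 6** (Mihailova, 1958)**.** *There is a finitely generated subgroup $\mathcal G$ of $SL_4(\mathbb Z)$ such that no algorithm decides whether a given integer matrix belongs to $\mathcal G$.*

*Proof of Theorem 2.* List the identity, the generators of $\mathcal G$, and their inverses as $M_1,\dots,M_r$, with the identity first. Identify $\mathbb Z^{16}$ with the integer $4\times4$ matrices. Let $G_\rho$ be left multiplication by $M_\rho$, and let $w_0$ be the identity matrix. Then $\ell(w)<\infty$ if and only if $w\in\mathcal G$. Take $\mathcal K_w$ from Construction 2.

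Suppose that $w\in\mathcal G$. Then (a) holds by Theorem 1(ii). In each of the steps used there, $v$ is a coordinate vector, and the corresponding variable step produces a subset of the result. By monotonicity, one pass of the cyclic procedure achieves at least as much as one of these steps. So (b) holds too.

Single-vector steps and variable steps have order at most one. Hence, if $t$ steps of either kind reach $\{0\}$, then $\mathcal R_k^t(\mathcal K_w)=\{0\}$. Thus each of (a) and (b) implies (c).

If (c) holds for some $t$, then $\ell(w)\le t$ by Theorem 1(iii). All three statements are therefore equivalent to $w\in\mathcal G$, which is undecidable by Lemma 6.

A computable bound on the number of steps, passes, or rounds would give a computable bound on $\ell(w)$ for $w\in\mathcal G$. Enumerating the sets $O_t$ up to that bound would decide membership in $\mathcal G$. □

The same family works for every operator of intermediate strength.

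**Corollary 1.** *Fix $k\ge 1$. Let $\mathcal T$ be an operator on convex sets such that*

$$\mathcal R_k(C)\subseteq\mathcal T(C)\subseteq\bigcap_{u,v}\mathcal C_{u,v}(C)$$

*for every convex $C$. On the family of Theorem 2, it is undecidable whether $\mathcal T^t(\mathcal K_w)=\operatorname{conv}(\mathcal F_w)$ for some $t$, and the least such $t$ has no computable bound.*

*Proof.* The operators $\mathcal R_k$ and $\mathcal C_{u,v}$ are monotone. By induction, $\mathcal T^t(\mathcal K_w)$ contains $\mathcal R_k^t(\mathcal K_w)$, and it is contained in the result of any $t$ single-vector steps. Now apply Theorem 2. □

Corollary 1 applies, for example, to the closure over all pairs $(u,v)$, which is the bilinear counterpart of the split closure. It also applies to the closure over all single equations $A\bullet W=x^\top Ay$, and to either closure intersected with the relaxations described in Remark 1.

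The next statement needs no group theory. It shows that convergence only in the limit, as in Rahimian and Mehrotra (2021), cannot be avoided by choosing the bases well.

**Corollary 2.** *There is a rational bilinear set with $\mathcal F=\{0\}$ on which the exact procedure of Section 2.1 does not reach $\operatorname{conv}(\mathcal F)$ in finitely many passes for any choice of bases, even if new bases are chosen in each pass.*

*Proof.* Apply Theorem 1 with $k=d=r=1$, $w_0=0$, and $w=1$, so that $\ell(w)=\infty$. □

**Remark 2.** By (11), a relaxation $C$ with $0\in C\subseteq\mathcal K_w$ equals $\{0\}$ exactly when the maximum of $\alpha_1$ over $C$ is zero. All results of this section therefore also hold for two weaker goals. One is to obtain the convex hull of (1) in $(x,y)$-space. The other is to obtain the exact optimal value of the bilinear program $\max\{\alpha_1\mid \hat z\in\mathcal F_w\}$. □

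**Remark 3.** For a given $t$, the existence of $t$ single-vector steps that reach $\operatorname{conv}(\mathcal F)$ is a first-order statement over the reals, by Carathéodory's theorem. It is thus decidable by quantifier elimination. So a finite convexification can always be found when one exists. What no algorithm can do is recognize all the cases in which none exists. □

## 5 Discussions and Future Research

We have shown that bilinear sets admit no general finite convexification by single-vector steps, and that the sets which do admit one have no effective characterization. This remains true for steps whose order is a small constant fraction of the number of variables. That range is best possible up to the constant, because one step of order $\min\{n,m\}$ enforces all of $W=xy^\top$.

The results locate the difference between the symmetric and nonsymmetric liftings. If the full symmetric matrix of products is kept from step to step, the theorem of Saxena et al. (2010) convexifies each of our instances in $n+m$ steps. If squares and higher products are introduced up to level $k$ but projected out after every round, finite termination is undecidable.

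Two limits of the results should be kept in mind. First, they concern exact termination, and they do not conflict with finite convergence to $\epsilon$-optimality. Second, our instances are degenerate: the only feasible point is the origin, and the strict inequalities of Construction 1 are enforced through terms of fourth order.

We leave two questions open. One is whether finite convexification becomes decidable under a constraint qualification. The other is whether termination is decidable when the bases are fixed and each step enforces one product. Theorem 1(iii) applies to that procedure, but the proof of Theorem 1(ii) does not, since it uses a new vector $u$ for each point of the orbit.
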